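# Structured Prediction with Approximate Inference: Conditionally Tight Exponents in the Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the time needed to learn a maximum margin Markov network depends on its graph and its margin. We use Hamming loss, a fixed label set, weights of norm at most $B$, and features that move by at most one when a single label changes. Consider any hereditary graph class with separator exponent $\beta<1$, and let $\kappa=\beta/(1-\beta)$. We give a randomized approximate inference procedure with which the subgradient method competes with the exact structured hinge risk to within a factor $1/(1-\gamma)$. Each round takes polynomial time multiplied by $\exp((B/\gamma)^{\kappa+o(1)})$. Under a non-uniform exponential time hypothesis, every smaller exponent is impossible for some constant number of labels, even on separable data. When $\beta=1$, no exponent suffices. We also give nearly matching bounds for individual graphs, and show under the same hypothesis that the exponent is two for three-label associative networks on three-dimensional grids.

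## 1 Introduction

Subgradient training of a structured predictor runs inference in its inner loop, and on most graphs that inference must be approximate. Ratliff et al. (2007) proved that approximate subgradients cost only a factor $1/(1-\gamma)$ in the online loss bound. They also pointed out that approximate inference does not supply the subgradients this bound requires. Kulesza & Pereira (2007) then showed that an approximation guarantee for inference can coexist with a failure to learn. We ask how much computation the $1/(1-\gamma)$ guarantee really needs.

For exact inference, the governing parameter is treewidth (Chandrasekaran et al., 2008; Marx, 2010). A learner needs less, because it is only asked to be right when the truth wins by a margin. We show that at margin $1/B$, the subgraphs that matter are those whose separators occupy roughly a $1/B$ fraction of their nodes or more. The largest such separator, which we call the *margin width*, replaces treewidth. On a graph with $b$ nodes, it determines the logarithm of the running time up to arbitrarily small powers of $b$ in the width and in the margin (Theorems 5.3 and 6.5).

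Our main result is sharper. For a hereditary class with separator exponent $\beta<1$, and in the setting of Section 2, the optimal time is

$$b^{O(1)}\exp\!\big(B^{\,\beta/(1-\beta)\pm o(1)}\big)$$

(Theorems 5.4 and 6.6). The degree of the polynomial is absolute. The exponent of $B$ is one for planar graphs and $D-1$ for $D$-dimensional grids.

The upper bounds are unconditional. The lower bounds assume a non-uniform form of the exponential time hypothesis, and they concern learners that predict the entire labeling correctly with constant probability. Their constant number of labels grows as the slack in the exponent shrinks. Section 7 removes this dependence on three-dimensional grids, where three labels and associative potentials suffice.

Our work joins two lines of research. Separators and layerings give approximation schemes (Lipton & Tarjan, 1980; Har-Peled & Quanrud, 2017), including schemes for MAP inference (Wang, 2014), and Marx (2007) used short PCPs to prove some planar schemes nearly optimal. Certified algorithms (Makarychev & Makarychev, 2020) return exact optima of perturbed instances, as in work on planar independent sets (Angelidakis et al., 2019) and Potts models (Lang et al., 2021). We use an additive form of certification and find its optimal exponent on every hereditary class.

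The algorithm uses separators with a few exceptional nodes, an idea studied by Dvořák (2020). Recursing on these directly gives only quasipolynomial time. Our main algorithmic step reduces the dependence of the recursion depth on $b$ from $\log b$ to $\log\log b$, by aiming at one small improving move in the spirit of pattern covering (Fomin et al., 2016). The lower bound routes constraints through the graph as in (Marx, 2010), but along short paths. It also needs a strong PCP in the sense of (Paradise, 2020). That construction has polynomial length, so we build a nearly linear one with weaker soundness from the methods of (Babai et al., 1991).

## 2 Maximum margin Markov networks

An input $x$ specifies a graph $G$ on $b$ nodes and feature tables on some of its cliques. A labeling is $y\in[q]^b$, and $f(x,y)\in\mathbb R^d$ is the sum of the table entries selected by $y$. The loss $\mathcal L(y,y')$ is Hamming distance. We assume throughout that

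$$\|f(x,y)-f(x,y')\|\le\mathcal L(y,y'). \tag{1}$$

For bounded degrees and bounded tables, this is a rescaling by a constant. Weights lie in $\mathcal W=\{w:\|w\|\le B\}$ with $B\ge1$, so the score $s(y)=w^Tf(x,y)$ is $B$-Lipschitz. The structured hinge risk (Taskar et al., 2003) of an example $(x_t,y_t)$ is

$$r_t(w)=\max_y\big(w^Tf_t(y)+\mathcal L(y_t,y)\big)-w^Tf_t(y_t),\qquad f_t=f(x_t,\cdot).$$

Examples are *separable* if one $w\in\mathcal W$ gives them all zero risk.

Write $|H|$ for the number of nodes of a graph $H$. Let $\operatorname{sep}(H)$ be the least number of nodes whose removal leaves components of size at most $|H|/2$. A class is *hereditary* if it is closed under induced subgraphs.

**Definition 2.1: Separator exponent.** *For a hereditary class $\mathcal G$, let $\beta$ be the infimum of the $\beta'\ge0$ for which $\operatorname{sep}(H)=O(|H|^{\beta'})$ on $\mathcal G$. Put $\kappa=\beta/(1-\beta)\in[0,\infty]$.*

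**Definition 2.2: Margin width.** *For $\ell\ge1$, let $\sigma_\ell(G)$ be the largest $\operatorname{sep}(H)$ over induced subgraphs $H$ with $|H|\le\ell\operatorname{sep}(H)$.*

Logarithms are binary, and $C$ denotes a sufficiently large absolute constant whose value may change. Upper bounds count expected arithmetic operations.

## 3 Separators and short routings

Both directions of the analysis use a flow version of the margin width.

**Definition 3.1: Routing number.** *An $\ell$-routing consists of a nonempty node set $A$ and, for each $(u,v)\in A^2$, a distribution on $u$–$v$ paths with at most $\ell$ nodes. Draw $u,v$ independently and uniformly, and then draw a path. The load is the largest probability that a given node lies on this path. Let $\omega_\ell(G)$ be the reciprocal of the least possible load.*

We have $1\le\omega_\ell(G)\le b$ and $\omega_\ell=\omega_{\min(\ell,b)}$. Passing to a subgraph cannot increase $\omega_\ell$.

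**Lemma 3.2: Two-part separators.** *Given $G$, $\ell$, and a set $U$ of $n\ge1$ nodes, we can sample disjoint node sets $X,Z$ in expected polynomial time such that:*

1. *each component of $G-X-Z$ contains at most $39n/40$ nodes of $U$;*
2. *$|Z|\le C\omega_{2\ell}(G)\log(2n)$;*
3. *$\Pr[z\in X]\le C\log(2n)/\ell$ for every node $z$.*

*Proof.* Write $\omega=\omega_{2\ell}(G)$. Maximize the total flow $\sum_P\phi_P$ over directed paths with at most $\ell$ nodes and both ends in $U$. Allow at most $1/n^2$ for each ordered pair of ends and at most $1/(9\omega)$ through each node.

We claim that the optimum is below $9/10$. Suppose otherwise, and let $p_{uv}/n^2$ be the flow from $u$ to $v$. By Markov's inequality, $A=\{u:\sum_vp_{uv}\ge2n/3\}$ has at least $7n/10$ nodes. Any $u,u'\in A$ satisfy $\sum_v\min(p_{uv},p_{u'v})\ge n/3$. Choose $v$ in proportion to this minimum, and choose paths from $u$ and $u'$ to $v$ in proportion to their flows. Joining and shortcutting them gives a $2\ell$-routing of $A$.

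For uniform $u,u'$, a path $P$ is used as a specified half with probability at most $3n\phi_P/|A|\le30\phi_P/7$. The load is therefore at most $60/(63\omega)$, a contradiction.

By duality, there are $\mu_z,e_{uv}\ge0$ with

$$\sum_z\mu_z\le9\omega,\qquad \frac1{n^2}\sum_{u,v}e_{uv}\le\frac9{10},\qquad e_{uv}+\sum_{z\in P}\mu_z\ge1$$

for every allowed $u$–$v$ path $P$. We find them by minimizing $\sum_z\mu_z$ under the last two conditions, using Bellman–Ford for separation.

Give node $z$ length $\lambda_z=\mu_z+1/\ell$, and let $\operatorname{dist}$ be shortest path length, counting both ends. If $\operatorname{dist}(u,v)\le1/20$, then $e_{uv}\ge19/20$. Hence a subset of $U$ with all distances at most $1/20$ has at most $\sqrt{18/19}\,n<39n/40$ nodes.

We now round as in (Calinescu et al., 2001). Draw $R$ uniformly from $[0,1/40]$ and order $U$ at random. Say that $u$ *reaches* $z$ if $\operatorname{dist}(u,z)-\lambda_z\le R$. The first such $u$, if there is one, *owns* $z$, and $z$ is *cut* if $\operatorname{dist}(u,z)>R$.

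The owner of an uncut node reaches all its neighbors, so adjacent uncut nodes have the same owner if either has one. Every node of $U$ has an owner. Thus any two nodes of $U$ in one uncut component are within $2R\le1/20$, which gives (1).

The $j$th closest member of $U$ to $z$ can cut $z$ only if $R$ falls in an interval of length $\lambda_z$ and that member precedes all closer ones. So $\Pr[z\text{ cut}]\le40\lambda_zH_n$, where $H_n=\sum_{j\le n}1/j$. Put the cut nodes with $\mu_z>1/\ell$ in $Z$ and the others in $X$. Resample until $|Z|\le160H_n\sum_z\mu_z$. Each trial succeeds with probability at least $1/2$, so conditioning at most doubles $\Pr[z\in X]$. □

An *embedding* of a graph $F$ maps its vertices to nodes of $G$ and its edges to paths between the corresponding nodes. Its *congestion* is the largest number of these paths containing one node.

**Lemma 3.3: Short embeddings.** *Let $F$ have $m$ vertices, all of degree one, two or three. If $5m\ell\,(m/\omega_\ell(G))^{j-1}<1$ for an integer $j\ge1$, then $F$ embeds in $G$ with congestion at most $5j$ and paths of at most $\ell$ nodes.*

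*Proof.* Take an optimal routing, map the vertices independently and uniformly into $A$, and draw a path for each edge. Each path contains $z$ with a probability $p_z\le1/\omega_\ell$, and $\sum_zp_z\le\ell$. Split the edges into five matchings. Paths within a matching are independent. The probability that some matching uses some node $j$ times is at most $5\sum_z(mp_z)^j<1$. □

**Lemma 3.4: Routing number and margin width.**

*(a) $\omega_\ell\le C\Lambda^2\sigma_{C\Lambda\ell}$, both for $\Lambda=\log(2\ell\omega_\ell)$ and for $\Lambda=\log(2b)$.*

*(b) $\sigma_\ell\le C\Lambda\,\omega_{C\Lambda\ell}$ for $\Lambda=\log(2b)$.*

*(c) On a hereditary class with $\beta<1$, we have $\omega_\ell=O(\ell^{\kappa+\delta})$ for every $\delta>0$.*

*Proof.* (a) We may assume $\ell\le b$ and $\omega_\ell\ge8$, so it suffices to treat the first $\Lambda$. Choose an even $m\ge4$ in $[\omega_\ell/4,\omega_\ell/2]$. There is a cubic graph $F$ on $m$ vertices with $\operatorname{sep}(F)\ge c_0m$, for an absolute $c_0>0$ (Bollobás, 1988). Embed it with congestion $c=O(\Lambda)$. The nodes on the paths induce a graph $H$ with $|H|\le2m\ell$.

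For any $\lambda\ge1$, every induced subgraph $H'$ satisfies $\operatorname{sep}(H')\le\sigma_\lambda+|H'|/\lambda$. Separate $H$, and keep separating any component that contains the images of more than $m/2$ vertices. Sizes halve each time, so the removed set $S$ satisfies

$$|S|\le\sigma_\lambda\log(4m\ell)+4m\ell/\lambda.$$

Deleting both ends of every edge whose path meets $S$ separates $F$. Therefore $c_0m\le2c|S|$. Take $\lambda=16c\ell/c_0$.

(b) Let $H$ attain $\sigma_\ell$. Apply Lemma 3.2 with parameter $\lambda$ to $H$, and then to any component larger than $|H|/2$, always taking $U$ to be all its nodes. At most 28 applications separate $H$. Taking expectations gives $\sigma_\ell\le C\Lambda(\omega_{2\lambda}+\ell\sigma_\ell/\lambda)$. Take $\lambda=2C\Lambda\ell$.

(c) For $\beta<\beta'<1$, we have $\sigma_\lambda=O((\lambda\sigma_\lambda)^{\beta'})$, so $\sigma_\lambda=O(\lambda^{\beta'/(1-\beta')})$. Substitute in (a), take $\beta'$ close to $\beta$, and absorb the logarithms into a small power of $\ell\omega_\ell$. □

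## 4 Learning via the subgradient method

The inference error that a learner can afford scales with the distance to the competing labeling.

**Definition 4.1: $\gamma$-certified labeling.** *For $0<\gamma<1$, a labeling $\hat y$ is $\gamma$-certified if $s(y)\le s(\hat y)+\gamma\mathcal L(y,\hat y)$ for every $y$.*

This is the condition in Ekeland's (1974) variational principle. Algorithm 1 combines it with a projected version of the update of (Collins, 2002).

**Algorithm 1** Subgradient learning with certified inference
```
1: w_1 ← 0
2: for t = 1, 2, ... do
3:    Predict a (γ/2)-certified ŷ_t for the score w_t·f_t
4:    Receive y_t and set g_t ← f_t(ŷ_t) − f_t(y_t)
5:    w_{t+1} ← projection of w_t − (γ/b_t) g_t onto W
```

We obtain certified labelings by local search. Put $\rho=B/\gamma$. An *improver* is a procedure that, whenever $\hat y$ is not $\gamma$-certified, raises its score by at least $\gamma/4$ with probability at least $1/2$. Scores span at most $Bb$, so there are at most $4\rho b$ such improvements. If we stop after $\lceil\log((4\rho b+1)/\xi)\rceil$ consecutive failures, the result is certified with probability at least $1-\xi$.

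Our improvers call Algorithm 2. It relabels a node set $S$ whose outside neighbors already have fixed labels. "Best" refers to the sum of the score terms that meet $S$. Since terms live on cliques, different components of $S$ can be optimized separately.

**Algorithm 2** Search for an improvement of $\hat y$
```
 1: procedure SEARCH(S, U, j)
 2:    if S is empty or disconnected then
 3:       return the union of SEARCH(S', U ∩ S', j)
             over the components S' of S
 4:    if U is nonempty then
 5:       Draw (X, Z) from Lemma 3.2 for G[S], ℓ, U
 6:       Freeze X to its labels in ŷ
 7:       for each labeling of Z do
 8:          Complete it by SEARCH(S − X − Z, U − X − Z, j)
 9:       return the best result
10:    if j > 0 then
11:       for each z in S with |desc(z) ∩ S| ≥ |S|/M do
12:          Run SEARCH(S, anc(z) ∩ S, j − 1)
13:    return the best of these results and ŷ on S
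```

Lines 10–12 use a number $M$ and a rooted forest, both specified in Section 5.4. A node counts as its own ancestor and descendant.

## 5 Theoretical results

### 5.1 Online loss bound

**Theorem 5.1: Competing with the exact hinge risk.** *If its predictions are $(\gamma/2)$-certified, Algorithm 1 satisfies, for every $T$ and $w\in\mathcal W$,*

$$\sum_{t=1}^T\frac{\mathcal L(y_t,\hat y_t)}{b_t}\le\frac1{1-\gamma}\left(\sum_{t=1}^T\frac{r_t(w)}{b_t}+\frac{\|w\|^2}{2\gamma}\right).$$

*Proof.* Write $L_t=\mathcal L(y_t,\hat y_t)$. Certification gives $w_t^Tg_t\ge-\gamma L_t/2$. The definition of the risk gives $w^Tg_t\le r_t(w)-L_t$, and (1) gives $\|g_t\|^2\le b_tL_t$. Since projection does not increase distance,

$$\|w_{t+1}-w\|^2\le\|w_t-w\|^2-\frac{2\gamma}{b_t}\big((1-\gamma)L_t-r_t(w)\big).$$

Sum over $t$. □

Allowing failure probability $\xi/(t(t+1))$ in round $t$ makes the bound hold for all $T$ with probability at least $1-\xi$.

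### 5.2 Generalization

**Corollary 5.2: Out-of-sample loss.** *Train on $T$ i.i.d. examples, and predict on a fresh one as Algorithm 1 would in a uniformly random round. Then, for every $w\in\mathcal W$,*

$$E[\mathcal L/b]\le\frac{E[r(w)/b]+B^2/(2\gamma T)}{1-\gamma}+\xi.$$

*Proof.* Take expectations in Theorem 5.1. Each $w_t$ is independent of example $t$, and the failure event contributes at most $\xi$. □

### 5.3 Running time on an arbitrary graph

**Theorem 5.3: Margin width suffices.** *On every graph, a labeling that is $\gamma$-certified with probability $1-\xi$ can be found in time*

$$\operatorname{poly}(\text{input size},\rho,\log(1/\xi))\cdot q^{O(\sigma_\lambda(G)\log^4(2b))},\qquad\lambda=C\rho\log^3(2b).$$

*Proof.* Call SEARCH$(V,V,0)$ on the full node set, with $\ell=C\rho\log^2(2b)$. Suppose $y$ differs from $\hat y$ on a set $D$, and $s(y)-s(\hat y)>\gamma|D|$.

Follow the branches that label each $Z$ according to $y$. They produce a labeling that differs from $y$ only on frozen nodes of $D$. By induction on the recursion, the returned labeling scores at least as much.

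Each node takes part in $O(\log(2b))$ draws along these branches, so it is frozen with probability at most $1/(4\rho)$. With probability at least $1/2$, at most $|D|/(2\rho)$ nodes of $D$ are frozen. The gain is then at least $\gamma|D|/2$, so the call is an improver.

Along any chain of calls, the sets $Z$ have total size $O(\omega_{2\ell}\log^2(2b))$. Splitting into components contributes only a factor $b$ to the number of calls. Apply Lemma 3.4(a). □

### 5.4 Running time on a hereditary class

The preceding bound is quasipolynomial even for constant $B$. The next theorem makes it polynomial without increasing the exponent of $B$.

**Theorem 5.4: The exponent $\kappa$ is achievable.** *Fix a hereditary class with $\beta<1$, a number of labels $q$, and $\delta>0$. On this class, a labeling that is $\gamma$-certified with probability $1-\xi$ can be found in time*

$$\operatorname{poly}(\text{input size},\log(1/\xi))\cdot\exp\big(O((B/\gamma)^{\kappa+\delta})\big).$$

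*The degree of the polynomial is absolute.*

*Proof.* We construct an improver in four steps.

*A small improving move exists.* Suppose $y$ violates certification and differs from $\hat y$ on $D_0$. For $A\subseteq D_0$, let $g(A)$ be the gain from adopting $y$ on $A$ alone. The function $g$ is additive over disjoint sets with no edges between them.

Fix $\beta<\beta'<1$. Repeatedly separate the components of $G[D_0]$ that have more than $r$ nodes, and charge each separator equally to the nodes of its component. A node in a component of size $n$ is charged $O(n^{\beta'-1})$. Sizes halve, so its total charge is $O(r^{\beta'-1})$. For a suitable $r=O(\rho^{1/(1-\beta')})$, we therefore remove at most $|D_0|/(2\rho)$ nodes.

The remaining set has gain at least $\gamma|D_0|/2$. Hence one of its components $D$ has $1\le|D|\le r$ and $g(D)\ge\gamma|D|/2$. Redefine $y$ to equal $\hat y$ outside $D$.

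*A coarse decomposition preserves the move.* Apply Lemma 3.2 recursively to $G$ and its remaining components, with $U$ equal to the whole component and with parameter $\ell_0=Cr\log^2(2b)$. Let $X_0$ be the union of the sets $X$. By a union bound, $X_0$ misses $D$ with probability at least $3/4$.

Arrange each $Z$ in a chain, and hang the forests of the remaining components below it. This gives a rooted forest on $V-X_0$ in which every edge of $G-X_0$ joins an ancestor to a descendant. Every connected set therefore has a *top node*, which is an ancestor of all its nodes. By Lemma 3.4(c), the height of the forest is at most $h=(2\rho\log(2b))^{O(1)}$. We use this forest only to guide the search.

*The search finds the move.* Set

$$k=\lfloor\log r\rfloor+1,\qquad M=b^{1/k},\qquad\ell=C\rho k\log^2(2h).$$

Freeze $X_0$ and call SEARCH$(V-X_0,\emptyset,2k)$. Condition on an outcome of the coarse decomposition in which $X_0$ misses $D$.

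Again we follow particular branches. In line 7, take the labels of $y$. At line 10, if $S$ misses $D$, take $\hat y$ on $S$. Otherwise choose a deepest $z\in S$ such that

$$|\operatorname{desc}(z)\cap S|\ge|S|/M\quad\text{and}\quad|\operatorname{desc}(z)\cap S\cap D|>|S\cap D|/2.$$

Such a node exists, because the top node of $S$ qualifies.

The next sets $S'$ to reach line 10 are connected subsets of $S-\operatorname{anc}(z)$. The top node of $S'$ is either a proper descendant of $z$ or incomparable with $z$. In the first case it fails one of the two conditions. In the second case its descendants avoid those of $z$. Either way,

$$|S'|<|S|/M\quad\text{or}\quad|S'\cap D|\le|S\cap D|/2.$$

While a set still meets $D$, each alternative can occur at most $k-1$ times. So the budget $2k$ is never exhausted on such a set, and the labeling we follow differs from $y$ only on frozen nodes of $D$.

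Every $U$ has at most $h$ nodes, so a chain of calls makes $O(k\log(2h))$ draws. Each node is thus frozen with probability at most $1/(16\rho)$. With probability at least $3/4$, at most $|D|/(4\rho)$ nodes of $D$ are frozen, and the gain is at least $\gamma/4$. The overall success probability exceeds $1/2$.

*The search is fast.* Since $\sum_{z\in S}|\operatorname{desc}(z)\cap S|\le h|S|$, line 11 has at most $hM$ choices. The product of the branching factors along a chain is at most

$$(hM)^{2k}q^{O(\omega_{2\ell}k\log^2(2h))}=b^2h^{2k}q^{O(\omega_{2\ell}k\log^2(2h))}.$$

Put $\Lambda=\log(2\rho)+\log\log(4b)$. Both $k$ and $\log(2h)$ are $O(\Lambda)$. By Lemma 3.4(c), the product is at most $b^2\exp(O(\rho^{\kappa+\delta/2}\Lambda^c))$ for a constant $c$. Considering whether or not $(\log\log(4b))^c\le\rho^{\delta/2}$ gives

$$\rho^{\kappa+\delta/2}\Lambda^c=O(\rho^{\kappa+\delta})+(\log\log(4b))^{O(1)}.$$

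The last term is $o(\log b)$, so it is absorbed in the polynomial. □

## 6 Lower bounds

### 6.1 Learners and the hardness assumption

We use the following non-uniform variant of the exponential time hypothesis (Impagliazzo et al., 2001). It is stated for all large input lengths, because a class may contain hard graphs at only a few sizes.

**Hypothesis H.** *For every $\delta>0$ and all sufficiently large $n$, no circuit of size $2^{n^{1-\delta}}$ decides satisfiability of 3-CNF formulas with $n$ clauses.*

Our hard examples have $d=1$, only node and edge features, and rational table entries of constant bit length.

**Definition 6.1: Learner.** *A learner for $(G,q,B)$ is a randomized circuit that receives an i.i.d. training sample and a fresh input. For every separable distribution of such examples on $G$, it must output the entire fresh labeling with probability at least $1/4$. Its cost is its size.*

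The circuit may depend on $G$, and it need not use a linear predictor. Algorithm 1 yields a learner: with $\gamma=1/2$, $T\ge8bB^2$ and $\xi=1/(4b)$, Corollary 5.2 gives success probability at least $1/2$. We can truncate it at four times its expected running time.

Let $\mathcal U_N$ be the set of AND/NOT circuits with at most $N$ gates, counting inputs, that have exactly one satisfying input.

**Lemma 6.2: Learners solve unique circuits.** *Assume H and fix $\varepsilon>0$. Suppose $(x_\Phi,y_\Phi)_{\Phi\in\mathcal U_N}$ is a separable family on $G$. Suppose also that circuits of size $(bN)^{O(1)}$ compute $x_\Phi$ from $\Phi$, and the satisfying input from $(\Phi,y_\Phi)$. For large $N$, any learner that succeeds on distributions over this family has cost at least $2^{N^{1-\varepsilon}}/(bN)^{O(1)}$.*

*Proof.* Apply a learner of cost $\tau$ to the uniform distribution on the circuits not yet solved. Some fixed sample and fixed coins solve a quarter of them. Since $|\mathcal U_N|=2^{O(N\log N)}$, repeating $O(N\log N)$ times solves them all. Answers can be checked, so we obtain a single solver of size $(bN)^{O(1)}\tau$.

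Given a satisfiable formula with $n$ clauses, a pairwise independent hash constraint of random length leaves a unique solution with probability $\Omega(1/n)$ (Valiant & Vazirani, 1986). An affine Toeplitz hash needs only $n(\log n)^{O(1)}$ gates, by fast polynomial multiplication. Take $n=\lfloor N^{1-\varepsilon/2}\rfloor$, repeat the reduction polynomially often, and fix its coins. A solver of size $2^{N^{1-\varepsilon}}$ would then contradict H. □

### 6.2 Constraint systems with a margin

For a table $T:\mathbb F_p^k\to\mathbb F_p$ and an integer $e$, call an axis-parallel line *bad* if $T$ does not have degree below $e$ on it. Let $\eta(T)$ be the sum, over the $k$ directions, of the fraction of bad lines. We include a proof of the following standard type of low degree test.

**Lemma 6.3: Line test.** *There are $c_k,C_k>0$ with the following property. If $p\ge4ke$ and $\eta(T)\le c_k/e$, then $T$ differs from a polynomial of individual degree below $e$ on at most a $C_k\eta(T)$ fraction of points.*

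*Proof.* The case $k=1$ is immediate. For $k>1$, write $\eta=\eta(T)$ and call $a$ *good* if $\eta(T(\cdot,a))\le4\eta$. At least three quarters of the values are good. By induction, each good slice is within $\epsilon=4C_{k-1}\eta$ of a polynomial $P_a$.

Interpolate $e$ of these polynomials in the last variable to obtain $P$. For any other good $a$, we have $P(u,a)=P_a(u)$ unless the line $(u,\cdot)$ is bad or one of the $e+1$ slices errs at $u$. This excludes at most an $(e+1)\epsilon+\eta\le1/2$ fraction of the points $u$, if $c_k$ is small. The Schwartz–Zippel lemma gives $P(\cdot,a)=P_a$.

If a line in the last direction is not bad and $T\ne P$ on it, then they differ at $3p/4$ or more of its points. At least $p/2$ of these lie in good slices. Such lines therefore form at most a $2\epsilon$ fraction, and the total distance is at most $2\epsilon+\eta$. □

**Lemma 6.4: A short system with a robust unique solution.** *For every $\varepsilon>0$ and large $N$, each $\Phi\in\mathcal U_N$ can be converted in polynomial time into a Boolean constraint system such that:*

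1. *constraints have the forms $z=0$, $z=1$, $z=z'$, $z=\neg z'$ and $z=z'\wedge z''$, and each variable occurs one to three times;*
2. *there are at most $N^{1+\varepsilon}$ variables and constraints in total, and only the constants in the unary constraints depend on $\Phi$;*
3. *there is a solution $z^*$ from which the satisfying input of $\Phi$ can be read, and every assignment $z$ violates at least $N^{-\varepsilon}\mathcal L(z,z^*)$ constraints.*

*Proof.* Fix a large integer $k$. Implied multiplicative constants may depend on $k$, but exponents written $O(1)$ are absolute. Let $h$ be the least multiple of three with $h^k\ge3N$. Choose a prime $p\in(12kh,24kh]$, and let $I=\{0,\dots,h-1\}\subset\mathbb F_p$. Write $u^{j\leftarrow a}$ for $u$ with coordinate $j$ replaced by $a$.

*Placing the circuit on lines.* Give each gate three cells on one line of $I^k$, for its value and its arguments. Let $\pi$ be a permutation whose cycles are the sets of cells meant to hold the same gate value, with unused cells fixed.

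We can write $\pi=\pi_1\circ\cdots\circ\pi_{2k-1}$, where each permutation $\pi_i$ changes only one coordinate. This is the usual Beneš construction. The bipartite multigraph joining the first-direction line of $u$ to that of $\pi(u)$ is $h$-regular, so it has a proper edge coloring by $I$. Move each point along its line to its color, recurse within slices, and finish along the first direction.

Introduce tables $A_0,\dots,A_{2k-1}:I^k\to\mathbb F_p$. Require $A_0$ to be Boolean, to respect every gate, to have output one, and to vanish on unused cells. Also require $A_i=A_{i-1}\circ\pi_i$ and $A_{2k-1}=A_0$. These conditions have exactly one solution. They form $O(k)$ families of equations

$$\sum_\nu c_{s,\nu}(u)\prod_{(i,j,a)\in\nu}A_i(u^{j\leftarrow a})=0\qquad(u\in I^k), \tag{2}$$

where $s$ indexes the family, $a\in I$, and $\nu$ ranges over the $O(h^2)$ monomials of degree at most two.

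*Encoding.* Extend the $A_i$ and the coefficients to polynomials of individual degree below $h$. Let $\chi_a$, for $a\in I$, be the Lagrange basis on $I$. Add tables $Q_{s,0},\dots,Q_{s,k}$ on $\mathbb F_p^k$. Require $Q_{s,0}$ to equal the left side of (2) everywhere, and require

$$Q_{s,j}(u)=\sum_{a\in I}\chi_a(u_j)\,Q_{s,j-1}(u^{j\leftarrow a})\quad(1\le j\le k),\qquad Q_{s,k}(u)=0.$$

The recursion makes $Q_{s,k}$ the interpolant of $Q_{s,0}$ on $I^k$. These equations therefore have exactly one solution in which the $A_i$ have individual degree below $h$. Its $Q$ tables have individual degree below $3h$. Call this solution *canonical*.

The *test at $u$* reads all tables, encoded in binary, on the $k$ lines through $u$. It checks the encodings, the degree bounds on these lines, and the equations at $u$.

Suppose a fraction $\eta\le c/h$ of the tests reject, where $c$ is small in terms of $k$. Interpret invalid encodings arbitrarily. By Lemma 6.3, each table is $O(\eta)$-close to a polynomial of the required degree. On a line that is not bad, the table equals that polynomial or differs from it at half the points or more. So all but an $O(\eta)$ fraction of the tests accept and read only values of these polynomials.

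The polynomials then satisfy every equation at more than half of the points. The total degrees are below $3kh<p/4$, so the equations are identities and the polynomials are canonical. Thus all but an $O(\eta)$ fraction of the tests read only canonical bits.

*Passing to Boolean constraints.* Implement each test by a circuit of size $O(p^{O(1)})$, with the values $c_{s,\nu}(u)$ supplied as constants. Use a variable for each table bit and wire. Constrain all gates and constants, and require every output to be one. Replace each variable by a chain of equal copies, one for each occurrence. The canonical tables determine $z^*$.

Say that the copies of a test's wires, and of the bits it reads, *belong* to that test. Each variable belongs to between one and $kp$ tests, and each test has $O(p^{O(1)})$ variables.

Suppose $z$ violates $v$ constraints, and define the tables by the first copies. At most $3kpv$ tests have a variable in a violated constraint. All other tests are evaluated correctly and accept.

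If $3kpv\le cp^k/h$, then all but $O(pv)$ tests are evaluated correctly on canonical bits, and their variables agree with $z^*$. Otherwise $p^k=O(p^2v)$, and we may count every variable as wrong. In both cases $\mathcal L(z,z^*)=O(p^{O(1)}v)$.

The system has size $O(p^{k+O(1)})$, and $p=O(N^{1/k})$. A sufficiently large $k$ completes the proof. □

### 6.3 Hardness on every graph and every class

**Theorem 6.5: Margin width is necessary.** *Assume H. For every $\theta>0$ there is a number of labels $q$ such that the following holds for every $\delta>0$ and all large $b$. If $G$ has $b$ nodes and $\sigma_\ell(G)\ge b^{\theta+\delta}$, then every learner for $(G,q,\ell b^\delta)$ has cost at least*

$$\exp\big(\sigma_\ell(G)\,b^{-\theta-\delta}\big).$$

*Proof.* Put $\sigma=\sigma_\ell(G)$, $\varepsilon=\delta/5$ and $N=\lfloor\sigma b^{-\theta-2\varepsilon}\rfloor$. Then $N\le b$, and $N$ tends to infinity with $b$. Lemma 3.4(b) gives an $\ell'\le\min(b,C\ell\log(2b))$ with $\omega_{\ell'}\ge\sigma b^{-\varepsilon}$.

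Let $F$ be the variable–constraint incidence graph from Lemma 6.4, which is the same for all $\Phi$. It has at most $N^{1+\varepsilon}\le\omega_{\ell'}b^{-\theta}$ vertices. Lemma 3.3 embeds it with paths of at most $\ell'$ nodes and congestion at most $c=5(\lceil3/\theta\rceil+1)$. Fix this embedding.

Take $q=2^c$, so that a node's label holds one bit for each path through it. Impose the following checks:

- Unused bits are zero.
- Consecutive nodes of a path agree on its bit.
- At the image of a variable, the bits of its paths agree.
- At the image of a constraint, the bits of its paths satisfy it.

Each check involves one node or one edge, and each node is in at most $2c$ checks. If $v(y)$ counts the failed checks, the feature $f(x_\Phi,y)=-v(y)/(2c)$ satisfies (1). The solution $z^*$ gives a labeling $y_\Phi$ with $v(y_\Phi)=0$.

Given any $y$, define $z$ by reading each variable from its first path at its image. All but $3v(y)$ paths carry the value of their variable throughout. Moreover, $z$ violates at most $3v(y)$ constraints, since each violation can be charged to a failed check and each check is charged at most three times.

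By Lemma 6.4, at most $3N^\varepsilon v(y)$ variables are wrong. So at most $(9N^\varepsilon+3)v(y)$ paths contain a wrong bit. Including the unused bits,

$$\mathcal L(y,y_\Phi)\le13\ell'N^\varepsilon v(y).$$

The single weight $w=26c\ell'N^\varepsilon\le\ell b^\delta$ therefore separates the family. By Lemma 6.2, the logarithm of the cost is at least

$$N^{1-\varepsilon}-O(\log b)\ge\tfrac12\sigma b^{-\theta-3\varepsilon}-O(\log b).$$

Since $\sigma\ge b^{\theta+5\varepsilon}$, this proves the claim for large $b$. □

**Theorem 6.6: The exponent $\kappa$ is optimal.** *Assume H, let $\mathcal G$ be hereditary, and let $0\le\kappa'<\kappa$. For some constant $q$, learners of cost $b^{O(1)}\exp(O(B^{\kappa'}))$ cannot exist for all $G\in\mathcal G$ and all $B$. If $\beta=1$, one absolute constant $q$ works for every $\kappa'$.*

*Proof.* Choose $\theta>0$ with $\kappa'(1-\beta)<\beta-\theta$, taking $\theta=1/2$ when $\beta=1$. For small $\delta$, the class contains arbitrarily large graphs with $\operatorname{sep}(G)\ge b^{\beta-\delta}$. These satisfy $\sigma_\ell(G)\ge b^{\beta-\delta}$ for $\ell=b^{1-\beta+\delta}$.

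At $B=b^{1-\beta+2\delta}$, Theorem 6.5 gives cost at least $\exp(b^{\beta-\theta-2\delta})$. For small enough $\delta$, we have $\kappa'(1-\beta+2\delta)<\beta-\theta-2\delta$, which contradicts the proposed bound. □

Under H, Theorems 5.4 and 6.6 show that a hereditary class is learnable in time $b^{O(1)}\exp(\operatorname{poly}(B))$ for every fixed $q$ exactly when $\beta<1$.

## 7 Application to point cloud classification

The ladar experiment of (Ratliff et al., 2007) uses an associative network with effectively three labels on a point cloud. For fixed $k$, the $k$-nearest-neighbor graphs of points in $\mathbb R^3$, and their induced subgraphs, have separators of size $O(b^{2/3})$ (Miller et al., 1997). The same holds for three-dimensional grids. Theorem 5.4 therefore gives exponent two on these graphs.

We show that neither associativity nor having only three labels improves this on grids. Here *associative* means that each edge contributes a nonnegative reward when its ends agree, and zero otherwise. Unlike in that experiment, the reward may vary between edges.

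**Theorem 7.1: Three associative labels.** *Assume H. For every $\delta>0$ and all large $B$, there is a three-dimensional grid with $B^{O(1)}$ nodes on which learning separable three-label associative networks costs at least $\exp(B^{2-\delta})$.*

*Proof.* Take the system of Lemma 6.4, with $m\le N^{1+\varepsilon}$ variables. Every constraint has a nonnegative integer quadratic penalty that vanishes exactly when it holds. For $z=z'\wedge z''$, use $3z+z'z''-2zz'-2zz''$. Let $\Pi$ be the sum of the penalties. Each variable occurs in at most six product terms.

We lay these out in the manner of (Kolmogorov & Barzdin, 1967). Put $n=\lceil\sqrt m\rceil$ and index the variables by $0\le i,j<n$. Variable $(i,j)$ receives the segment $\{(u,2j,0):12i\le u\le12i+10\}$, whose six points with even $u$ are *ports*.

Assign each product term two private ports $(u,v,0)$ and $(u',v',0)$, one for each of its variables. Greedily give it a color $1\le c\le7n$, so that terms sharing $v$ or sharing $u'$ have different colors. Route it along straight segments through

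$$(u,v,0),\ (u,v,2c),\ (u,v{+}1,2c),\ (u'{+}1,v{+}1,2c),$$
$$(u'{+}1,v{+}1,2c{+}1),\ (u'{+}1,v',2c{+}1),\ (u',v',2c{+}1),\ (u',v',0).$$

These paths are disjoint. The columns above ports are private. Every other node determines either $(c,v)$ or $(c,u')$, according to the parity of its height.

Each variable now has a tree of $O(n)$ nodes, consisting of its segment and the interiors of the paths that start there. Put its linear term on one node of the tree, and put each product term on the last edge of its path. Penalize disagreement on every tree edge by a constant $K$. Choose $K$ to exceed, by at least one, the sum of the absolute coefficients involving any single variable.

If we read $z$ from one node of each tree, the energy is at least $\Pi(z)$ plus the number of nonconstant trees. By Lemma 6.4, the distance from the intended assignment is at most $O(nN^\varepsilon)$ times the energy.

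It remains to make the edges associative. Encode the bits $(0,1)$ by the labels $(1,2)$. On a path whose product term has a positive coefficient, instead use $(3,2)$, $(3,1)$ and $(2,1)$ at the last three interior nodes.

Consider the indicator that two adjacent labels agree, as a polynomial in their bits. Its product coefficient is negative on the last edges of those paths, and positive on all other edges in use. Up to node terms, every edge energy is therefore a nonpositive multiple of this indicator, as required.

Give the spare label at each tree node a large constant penalty, so that replacing it always lowers the energy by at least one. Give nodes outside the trees a unit penalty unless their label is 1. The distance bound is preserved.

The negated energy, divided by a constant, satisfies (1). It is separable with weight $O(nN^\varepsilon)=O(N^{(1+3\varepsilon)/2})$. Take $N=\lfloor B^{2/(1+4\varepsilon)}\rfloor$ with $\varepsilon$ small, and apply Lemma 6.2. □
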